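# High-dimensional random dynamical systems without a steady state: collective oscillations, arbitrary return maps, and chaos of the order parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean field theory describes high-dimensional chaos by a stationary state, and phase diagrams are drawn on the assumption that this state is reached. We prove that the assumption can fail for the non-reciprocal Gaussian dynamical systems of Fournier and Urbani, in the limit where the dimension diverges before time does. Our main result concerns autonomous, rotation invariant models with no mean coupling and no field. Given any continuous interval map and any accuracy, we construct such a model, with polynomial forcing of large degree and a smooth convex confinement, in which the rescaled successive maxima of the squared norm iterate that map to the given accuracy. This holds at all times, for an interval of initial norms. In particular the order parameters can be chaotic, in the sense that every sequence of high and low maxima occurs. We also give an explicit polynomial family in which, at large degree, the correlation function oscillates forever with an amplitude of order one. Finally, we show that the quadratic model with confinement $1+|\boldsymbol x|^2/N$, started at large norm, oscillates forever in an open region of couplings near a degenerate point of its phase diagram. In all these cases the mean field maximal Lyapunov exponent is positive.

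## 1 Introduction

Random non-reciprocal interactions produce chaos in models of neural circuits, ecosystems and economies. Since the work of Sompolinsky, Crisanti and Sommers [2, 3], this chaos has been studied with Dynamical Mean Field Theory (DMFT). In the resulting picture each degree of freedom fluctuates forever, while the population as a whole comes to rest: the norm and the magnetization converge, and the correlation function becomes a function of the time difference.

Fournier and Urbani [1] developed this picture for a class of Gaussian vector fields whose DMFT equations close explicitly. Their phase diagrams, hysteresis loops and Lyapunov exponents are computed from stationary solutions. Without periodic drive, these were the only long time behaviors that they observed. This leaves two questions.

1. **Existence of the steady state.** Does an autonomous random system always settle to a stationary solution of its DMFT equations?
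2. **Complexity of the collective motion.** If it does not, how complicated can the motion of the order parameters be, when the interactions contain no structure that could encode it?

We show that the answer to the first question is negative, already for quadratic interactions. For interactions of large degree, the collective motion can follow any prescribed one-dimensional map to any accuracy.

**Related Literature –** The stationary theory of this class is developed in [1, 4], and extended to partially reciprocal couplings in [5]. Co-existence of a stable fixed point with chaos, which is the setting of our quadratic example, is also known in neural networks [6]. For spherical spin glasses, the DMFT limit and its convergence to a stationary state at high temperature are proved in [7, 8], and for two non-reciprocally coupled copies in [9].

Collective oscillations in random networks are usually produced by structure in the couplings, such as a low rank term or several populations [10, 11]. Collective chaos is known in globally coupled maps [12, 13], where each unit has nontrivial dynamics of its own and feels a common signal. Our isotropic models have neither ingredient. We do not know of an earlier example of non-stationary order parameters in the autonomous class of [1].

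Some of the tools have precedents. Our large degree limit rests on the emergence of Liouville's equation, as in the large-$q$ Sachdev–Ye–Kitaev model [14]. Maps between successive maxima go back to Lorenz [15], and the sensitivity of orbits that graze a nonlinearity is familiar from impact oscillators [16].

**Our contribution –**

- We prove that at large degree the DMFT equations reduce to a finite system of ordinary differential equations, with an error that is uniform in time as long as the reduced variables stay in a compact set (Proposition 5).
- We use this to approximate every continuous interval map by the return map of the norm in an isotropic model (Theorem 1). The order parameters can therefore carry a full shift (Corollary 2).
- We exhibit polynomial models of large degree whose unique paramagnetic chaotic steady state is not reached from the standard initial condition (Theorem 3).
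- We find an oscillating phase in the simplest model of [1] (Theorem 4).

**Structure of the manuscript –** Sec. 2 defines the models and Sec. 3 sets up the DMFT equations. Sec. 4 states the results. Secs. 5 and 6 prove them for the isotropic and quadratic models respectively. Sec. 7 treats the maximal Lyapunov exponent.

## 2 Models

### 2.1 The class of models

Following [1], let $\boldsymbol x\in\mathbb R^N$ evolve by

$$\dot x_i=-\hat\mu(|\boldsymbol x|^2/N)\,x_i+r_i(\boldsymbol x)+\frac{J_0}{N}\sum_jx_j+h. \tag{2.1}$$

Here $\boldsymbol r$ is a centered Gaussian field with covariance

$$\mathbb E[r_i(\boldsymbol x)r_j(\boldsymbol y)]=\delta_{ij}f(\boldsymbol x\cdot\boldsymbol y/N),$$

and $f$ is a polynomial with nonnegative coefficients and $f(0)=0$. We absorb the coupling $g^2$ of [1] into $f$. The confinement $\hat\mu$ is locally Lipschitz and the field $h\ge0$ is constant. The $x_i(0)$ are independent centered Gaussians of variance $\mathtt C>0$, independent of $\boldsymbol r$.

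### 2.2 Isotropic models of large degree

Given $\alpha_1,\dots,\alpha_d\ge0$ and a smooth function $\phi$, set $J_0=h=0$ and

$$f(z)=\frac{p+1}{2}z^p+\frac1{p-1}\sum_{k=1}^d\alpha_kz^k,\qquad \hat\mu(z)=z^{(p-1)/2}+\frac{\phi(z^{(p-1)/2})}{p-1}. \tag{2.2}$$

The law of this system is rotation invariant. If $\phi\in C_c^\infty(0,\infty)$, differentiation shows that $\hat\mu$ is increasing and convex for large $p$.

### 2.3 The simplest model

The simplest model of [1], with $g_2=1$ and one of the confinements used there, is

$$f(z)=g^2(g_1^2z+2z^2),\qquad\hat\mu(z)=1+z. \tag{2.3}$$

For $g_1=0$, its paramagnetic chaotic states appear in a fold at $g^2=3$. This fold meets the ferromagnetic transition at $J_0=2$. We look near that point:

$$g^2=3(1-\delta^2),\qquad J_0=2-2\beta\delta,\qquad h=\chi\delta^2/\sqrt2,\qquad g_1^2\le\delta^3. \tag{2.4}$$

## 3 Dynamical mean field theory

### 3.1 The DMFT equations

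Put $\mu(t)=\hat\mu(C(t,t))$ and $R(t,s)=\exp(-\int_s^t\mu)$. In integral form, the equations of [1] read

$$\begin{aligned}\dot m&=(J_0-\mu)m+h,\qquad m(0)=0,\\ C(t,s)&=m(t)m(s)+\mathtt C\,R(t,0)R(s,0)+\int_0^t\!\!\int_0^sR(t,t')R(s,s')f(C(t',s'))\,ds'dt'.\end{aligned} \tag{3.1}$$

Picard iteration gives a unique local solution. It has $m\ge0$ and $C>0$, and $C$ is a positive semidefinite kernel by the Schur product theorem. The solution therefore continues as long as $C(t,t)$ stays bounded.

On every compact interval of existence, $\boldsymbol x(t)\cdot\boldsymbol x(s)/N\to C(t,s)$ and $N^{-1}\sum_ix_i(t)\to m(t)$, uniformly and in probability. We recall the standard conditioning argument (cf. [17]).

A net bound on the Gaussian tensors shows that, with probability tending to one, the drift is $O(\sqrt N)$ and $O(1)$-Lipschitz on any ball of radius $O(\sqrt N)$. By Gronwall's lemma it suffices to treat the Euler iterates $\boldsymbol x^j$ at fixed step size. Conditioning successively on $\boldsymbol r(\boldsymbol x^0),\boldsymbol r(\boldsymbol x^1),\dots$ gives

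$$\boldsymbol r(\boldsymbol x^j)=\sum_{l\le j}L_{jl}\boldsymbol\xi^l,\qquad (LL^T)_{ij}=f(\boldsymbol x^i\cdot\boldsymbol x^j/N),$$

where the $\boldsymbol\xi^l$ are independent standard Gaussian vectors, independent of $\boldsymbol x^0$. By the law of large numbers, $\boldsymbol r(\boldsymbol x^i)\cdot\boldsymbol r(\boldsymbol x^j)/N=f(\boldsymbol x^i\cdot\boldsymbol x^j/N)+o(1)$, and the overlaps of $\boldsymbol r(\boldsymbol x^j)$ with $\boldsymbol x^0$ and with $(1,\dots,1)$ vanish. Expanding $\boldsymbol x^i\cdot\boldsymbol x^j$ gives the Euler discretization of (3.1).

### 3.2 Removing the confining term

Write $f(z)=\frac{p+1}2\gamma^2z^p+f_0(z)$, where $p$ is the degree of $f$. Define

$$\rho=\sqrt{C(t,t)},\qquad\theta=\rho(0)R(t,0),\qquad n=\rho/\theta,$$

and two new times starting from zero,

$$du=\gamma\theta^{p-1}dt,\qquad d\sigma=\gamma\rho^{p-1}dt=n^{p-1}du.$$

With $u=u(t)$ and $v=u(s)$, let $A(u,v)=C(t,s)/(\theta(t)\theta(s))$ and $Q(t,s)=n(s)/n(t)$. Eq. (3.1) gives $A(0,v)=1$ and $\partial_uA=n(t)^{p+1}(X+S)$, where

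$$\begin{aligned}X&=\frac{p+1}{2\,n(t)^{p+1}}\int_0^vA(u,v')^p\,dv',\\ S&=\frac1{\gamma\rho(t)^p}\left[(J_0m(t)+h)\frac{m(s)Q(t,s)}{\rho(s)}+\int_0^sf_0(C(t,s'))\frac{Q(t,s')}{\rho(s')}ds'\right].\end{aligned} \tag{3.2}$$

From now on $s\le t$. We call $\tau=\sigma(t)-\sigma(s)$ the *age*, and write $X_0,S_0$ for the values of $X,S$ at age zero. A prime on a dynamical quantity denotes the derivative with respect to $\sigma(t)$ at fixed $s$. Set

$$c=\frac{C(t,s)}{\rho(t)\rho(s)}\in(0,1],\qquad G=\frac A{n(t)^2}=cQ,\qquad\ell=\frac{n'}n=X_0+S_0.$$

Then

$$Q'=-\ell Q,\qquad G'=-2\ell G+X+S,\qquad\dot\rho/\rho=-\mu+\gamma\rho^{p-1}\ell. \tag{3.3}$$

At fixed $t$, the function $X$ increases with $s$, with differential $dX=\frac{p+1}2c^pQ\,d\sigma(s)$. Differentiating (3.2) under the integral gives

$$X'=-(p+1)\ell X+p\int_0^s\frac{X+S}G\,dX,\qquad X_0'=\frac{p+1}2+X'\big|_{s=t}. \tag{3.4}$$

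All these identities are exact.

## 4 Absence of a steady state

### 4.1 Arbitrary return maps

**Theorem 1.** *Let $F:\mathbb R\to[0,1]$ be continuous and let $\epsilon>0$. There are $\alpha_1,\alpha_2>0$ and $\phi\in C_c^\infty(0,\infty)$ such that, for every large enough $p$, the model (2.2) with $d=2$ has the following properties, for some compact interval $\mathcal I\subset(0,1)$ and constants $M_*$ and $\Delta>0$.*

*(i) For every $\mathtt C\in\mathcal I$ the solution of (3.1) is global and bounded. The function $C(t,t)$ makes infinitely many excursions above $1$, whose starting times have gaps bounded above and away from zero. Their heights $M_0,M_1,\dots$ satisfy $\inf_jM_j>1$.*

*(ii) Each $x_j=(M_j-M_*)/\Delta$ is a continuous function of $\mathtt C\in\mathcal I$, and the range of $x_0$ contains $[0,1]$.*

*(iii) For every $\mathtt C\in\mathcal I$ and every $j\ge0$,*

$$|x_{j+1}-F(x_j)|\le\epsilon.$$

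**Corollary 2 (collective chaos).** *For every $k\ge2$ there is a model (2.2), with increasing convex $\hat\mu$, and there are $k$ disjoint compact intervals such that every infinite sequence of these intervals is visited in order by $M_0,M_1,\dots$, for some initial variance $\mathtt C$.*

*Proof.* Take $\epsilon=1/8$ and an $F$ that maps each of $k$ disjoint compact intervals $I_1,\dots,I_k\subset[\frac14,\frac34]$ onto $[0,1]$. Suppose that $x_j$ covers $[\frac14,\frac34]$ on a compact interval of values of $\mathtt C$. For any $i$, some compact subinterval is mapped by $x_j$ exactly onto $I_i$. By (iii) and continuity, $x_{j+1}$ covers $[\frac14,\frac34]$ on that subinterval. Iterate and intersect the nested intervals. ∎

### 4.2 Oscillations of order one

The modulations in Theorem 1 are small, although independent of $N$. The next example has oscillations of order one. The *oscillation* of a function on an interval is its maximum minus its minimum.

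**Theorem 3.** *Let $J_0=h=0$, $\mathtt C=1$ and*

$$f(z)=\frac6\kappa z+(\kappa+1)z^{2\kappa+1},\qquad\hat\mu(z)=\frac6\kappa+\Big(1-\frac9{2\kappa}\Big)z^\kappa+\frac3{2\kappa}z^{2\kappa}.$$

*There are constants $t_*,c_*>0$ such that, for all large integers $\kappa$, the solution is global and $t\mapsto C(t+t_*,t)$ has oscillation at least $c_*$ on every unit interval in $[1,\infty)$.*

The stationary theory gives no warning of this. The origin is unstable, since $\hat\mu(0)^2<f'(0)$. The equation $\frac12\hat\mu(C_0)^2C_0^2=\int_0^{C_0}f$ for a paramagnetic chaotic state has exactly one positive root (Sec. 5.2).

### 4.3 An oscillating phase of the simplest model

In the regime (2.4), write $\rho=1+\delta Z$, $m=\delta Y/\sqrt2$ and $T=\delta t$. Consider the planar system

$$\frac{dZ}{dT}=-1-Z^2+Y^2,\qquad\frac{dY}{dT}=-2(Z+\beta)Y+\chi. \tag{4.1}$$

**Theorem 4.** *There is a constant $\mathtt C_1>1$ with the following property. Let $\mathtt C>\mathtt C_1$, $0<\beta<2\sqrt2$ and $0<\chi<\beta\sqrt{1+\beta^2/4}$. There is $c_*>0$ such that, for all small $\delta>0$, the solution for the model (2.3)–(2.4) is global and, at times larger than $2/\delta$:*

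*(i) on every interval of length $1/\delta$, the pair $(Z,Y)$ is within $O(\delta)$ of a solution of (4.1);*

*(ii) on every such interval, both $m(t)$ and $C(t,t)$ have oscillation at least $c_*\delta$.*

*The constants are locally uniform in $(\beta,\chi)$, so this holds on an open set of couplings $(g,J_0,h)$.*

These oscillations differ from the periodic solutions discussed in [1, 3]. Those are time translation invariant and have constant $C(t,t)$.

## 5 Dynamics of the isotropic models

### 5.1 Reduction to ordinary differential equations

For (2.2) we have $\gamma=1$. Put $\varepsilon_p=(\log p)/p$, and define

$$\omega(t)=\rho(t)^{p-1}=\dot\sigma,\qquad y_k(t)=\int_0^te^{-(k+1)\int_s^t\omega}\,ds.$$

**Proposition 5.** *Fix $\alpha$, $\phi$ and $M>1$. For large $p$, the following holds on any interval $[0,t_1]$ on which $1/M\le\omega\le M$, with constants independent of $t_1$. The correlation function is*

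$$C(t,s)=e^{-\int_s^t\omega}+O(\varepsilon_p).$$

*During an initial layer of duration $O(\varepsilon_p)$, $\omega$ decreases from $\omega(0)$ to $\omega(0)/4$, up to an error $O(p\varepsilon_p^2)$. After the layer,*

$$\dot\omega=\omega\big(\alpha\cdot y-\phi(\omega)\big)+O(p\varepsilon_p^2),\qquad\dot y_k=1-(k+1)\omega y_k. \tag{5.1}$$

*Proof.* Throughout, $K$ denotes constants depending only on $\alpha,\phi,M$. We have $\rho=1+O(1/p)$. Since $X,S\ge0$, both $n$ and $A(\cdot,v)$ increase, and so $Q^2\le G\le Q\le1$. Let $\tau_0=40\varepsilon_p$.

**First order –** We use a continuity argument. Assume that, up to the present time,

$$X_0\le2,\qquad X_0\ge\tfrac12\ \text{ for }\sigma\ge2/p,\qquad c^{p-1}\le\max(pe^{-p\tau/4},p^{-9}). \tag{5.2}$$

This holds at short times. By (3.2) it implies $0\le S\le KQ/p$, and hence $\ell=X_0+O(1/p)$.

At ages $\tau\ge\tau_0$, the formula for $dX$ gives $X\le Kp^{-8}Q$. Since $dX/G=\frac{p+1}2c^{p-1}d\sigma(s)$, these ages contribute $O(p^{-8})$ to the integral in (3.4). At ages $\tau\le\tau_0$ we have $G=1+O(\varepsilon_p)$. Thus, at every age,

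$$X'=X\Big(-p\ell+\frac p2X+O(\log p)\Big)+O(p^{-7}). \tag{5.3}$$

At age zero this yields $X_0'=\frac p2(1-X_0^2)+O(\log p)$, with $X_0(0)=0$. Therefore

$$X_0=\tanh(p\sigma/2)+O(\varepsilon_p),\qquad\int_{\sigma-\tau}^\sigma\ell=\tau(1+O(\varepsilon_p))+O(1/p). \tag{5.4}$$

As $X\le X_0\le\ell$, Eqs. (5.3) and (5.4) give $X\le Ke^{-p\tau/3}+Kp^{-8}$.

Now integrate $(\log c)'=-\ell+(X+S)/G$. For $\tau\le\tau_0$ we obtain $\log c=-\tau+O(1/p)$. For $\tau\ge\tau_0$ we have $c'=-\ell c+O(1/p)$, so $c$ never exceeds the value it had at age $\tau_0$.

All the inequalities in (5.2) have been strictly improved, so they hold up to $t_1$. The same equations give $c=e^{-\tau}+O(\varepsilon_p)$ at all ages, which is the claim on $C$.

**Second order –** The equation for $\omega$ multiplies $X_0-1$ by $p$, so (5.4) is not yet accurate enough. Let $\sigma\ge2\tau_0$, and consider a value of $s$ for which $X\ge p^{-2}$. Its age is at most $\tau_0$. By (5.3), $X$ was also at least $p^{-2}$ at all smaller ages for this $s$. Eqs. (3.3) and (5.3) then give

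$$\Big(\log X-\frac p2\log G\Big)'=O(\log p).$$

At age zero the bracket is $O(\varepsilon_p)$, by (5.4). Hence

$$p(1/G-1)=-2\log X+O(p\varepsilon_p^2).$$

The range $X<p^{-2}$ contributes $O(p^{-3})$ to $p\int(X/G)\,dX$. Since $-2\int_0^1X\log X\,dX=\frac12$, we find

$$p\int_0^t\frac XG\,dX=\frac p2X_0^2+\frac12+O(p\varepsilon_p^2).$$

By (3.2), $S=S_0+O(\varepsilon_p/p)$ at ages below $\tau_0$. Consequently $p\int_0^t(S/G)\,dX=pS_0X_0+O(\varepsilon_p)$. Inserting both estimates into (3.4) gives

$$X_0'=\frac{p+2}2(1-X_0^2)+O(p\varepsilon_p^2).$$

Thus $X_0=1+O(\varepsilon_p^2)$ for $\sigma\ge3\tau_0$.

**The equation for $\omega$ –** By (3.3),

$$\dot\omega/\omega=(p-1)\omega(X_0-1)+(p-1)\omega S_0-\phi(\omega).$$

Our estimates on $C$ and $Q$, inserted into (3.2), give $(p-1)\omega S_0=\alpha\cdot y+O(\varepsilon_p)$. This proves (5.1) for $\sigma\ge3\tau_0$. For $\sigma\le3\tau_0$, Eq. (5.4) gives

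$$\log\frac{\omega}{\omega(0)}=-p\int_0^\sigma\big(1-\tanh(p\sigma_1/2)\big)d\sigma_1+O(p\varepsilon_p^2).$$

At $\sigma=3\tau_0$ the right side is $-\log4+O(p\varepsilon_p^2)$. ∎

The high degree term thus acts as a self-generated white noise of intensity $\omega$. Each low degree term feeds back on this intensity with its own lag.

### 5.2 Proof of Theorem 3

The model is (2.2) with $p=2\kappa+1$, $d=1$, $\alpha_1=12$ and $\phi(\omega)=3(\omega^2-3\omega+4)$. The stationary equation quoted after the theorem reads $2\omega\phi+\phi^2/(2\kappa)=12$. For large $\kappa$ its left side is increasing, so the root is unique.

After the initial layer, $(\omega,y_1)$ is near $(\frac14,0)$. Up to a small error it then solves

$$\dot\omega=\omega(12y_1-\phi(\omega)),\qquad\dot y_1=1-2\omega y_1. \tag{5.5}$$

While $\omega\le\frac18$ we have $\dot\omega\ge-13\omega$ and $\dot y_1\ge1-y_1/4$. After a time $3$ in this region, $y_1>2$ and so $\dot\omega>0$. Hence $\omega\ge e^{-39}/8$ at all times. This bounds $y_1$, and then bounds $\omega$ from above because $\phi\to\infty$. With $M$ chosen beyond these bounds, Proposition 5 applies forever.

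The only equilibrium of (5.5) is $(1,\frac12)$. Its Jacobian has trace $1$ and determinant $6$. The vector field therefore points strictly outward on a small ellipse around it, and the trajectory never enters this ellipse.

The trajectory thus stays in a compact set without equilibria. No orbit segment starting there has constant $\omega$, since $y_1$ would then be constant too. By compactness and Gronwall's lemma, the oscillation of $\omega$ on every unit interval is bounded below, uniformly for large $p$. Finally,

$$-\log C(t+t_*,t)=t_*\omega(t)+O(t_*^2)+O(\varepsilon_p),$$

and any small enough $t_*$ gives the claim. ∎

### 5.3 Proof of Theorem 1

Set $\vartheta=1/\omega$ and $\Phi(\vartheta)=\phi(1/\vartheta)$. In the time $\sigma$, Eq. (5.1) without its error term is

$$\vartheta'=\vartheta^2\big(\Phi(\vartheta)-\alpha\cdot y\big),\qquad y_1'=\vartheta-2y_1,\qquad y_2'=\vartheta-3y_2. \tag{5.6}$$

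We tune this system to be a harmonic oscillator together with one damped mode. We then modify $\Phi$ near the two turning points of one orbit. At the first, the damped mode lets us cancel the amplitude deviation and replace it by a small copy of $F$. At the second, we amplify that copy.

Put $\tilde F(x)=2+F(x-2)$, which maps $[1,4]$ into $[2,3]$. We choose, in this order, a polynomial $\Pi$, small numbers $\epsilon_1,\Omega,\eta$, and the degree $p$. The sign $\approx$ denotes a uniform error that these choices make arbitrarily small.

**Passage through a turning point –** For a function $P$ vanishing on $\xi\le0$, consider

$$d\xi/d\lambda=P(\xi)-\lambda. \tag{5.7}$$

For the functions $P$ used below, a solution arriving along $\xi=x-\lambda^2/2$, with $x>0$, leaves along a parabola $\xi=\Gamma(x)-\lambda^2/2$. Note that $\int P\,d\lambda=\Gamma(x)-x$.

For $\xi>0$, take $P=ab+\epsilon_1\Pi(b)$, where $b=\sqrt{2\xi}$ and $|a|<2$. In the time $\varsigma$ defined by $d\lambda=b\,d\varsigma$, Eq. (5.7) becomes

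$$\lambda_{\varsigma\varsigma}-a\lambda_\varsigma+\lambda=\epsilon_1\Pi(\lambda_\varsigma).$$

The passage is half an oscillation, from rest at $-\sqrt{2x}$ to rest at $\sqrt{2\Gamma(x)}$. When $\epsilon_1=0$,

$$\Gamma(x)=e^{2\pi a/\sqrt{4-a^2}}\,x,\qquad\max\xi=h_ax,$$

with $h_a>0$. Every positive slope of $\Gamma$ is attained.

For $\Pi(b)=b^{2j-1}$, scaling shows that the derivative of $\Gamma$ in $\epsilon_1$ at zero is $k_jx^j$. Here $k_j>0$, because the Green function of the oscillator is positive during a half period. So every polynomial without constant term occurs as this derivative. Such polynomials are dense in $C[1,4]$.

Choose $a$ so that the slope is $1/26$. Choosing $\Pi$ and then $\epsilon_1$, we get a function $P_-$ for which

$$\frac{26\Gamma_-(x)-x}{25\,\epsilon_1}\approx\tilde F(x),\qquad\max\xi\approx h_ax\qquad(1\le x\le4). \tag{5.8}$$

With $\Pi=0$ and a large slope, we get a function $P_+$ for which

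$$\frac{26\Gamma_+(x)-x}{25}\approx\frac x{\epsilon_1}\qquad(\epsilon_1\le x\le4\epsilon_1). \tag{5.9}$$

The solutions involved are bounded above and cross $\xi=0$ transversally. We may therefore cut off $P_\pm$ near zero and at large $\xi$, so that $P_\pm\in C_c^\infty(0,\infty)$, without affecting (5.8) and (5.9).

**The oscillator –** Take $\alpha_1=(4+\Omega^2)/2$ and $\alpha_2=(9+\Omega^2)/2$, and consider

$$V'=\tfrac52V-\alpha\cdot\tilde y+\psi(V),\qquad\tilde y_1'=V-2\tilde y_1,\qquad\tilde y_2'=V-3\tilde y_2, \tag{5.10}$$

where

$$\psi(V)=\Omega^3P_+\Big(\frac{V-1}{\Omega^4}\Big)-\Omega^3P_-\Big(\frac{-V-1}{\Omega^4}\Big).$$

The transfer function from $\psi$ to $V$, in the Laplace variable $z$, is

$$\frac{(z+2)(z+3)}{(z^2+\Omega^2)(z+5/2)}.$$

In modal coordinates $(\zeta,\nu)\in\mathbb C\times\mathbb R$ we therefore have

$$V=\operatorname{Re}\zeta+\nu,\qquad\zeta'=i\Omega\zeta+O(1/\Omega)\,\psi,\qquad\nu'=-\tfrac52\nu-\frac\psi{25+4\Omega^2},$$

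and $V'=-\Omega\operatorname{Im}\zeta-\frac52\nu+\psi$. Write $|\zeta|=1+\Omega^4x$.

Suppose the orbit reaches $V=1$ with $x\in[\epsilon_1,4\epsilon_1]$ and $\nu=o(\Omega^4)$. Set $\xi=(V-1)/\Omega^4$, $\lambda=\operatorname{Im}\zeta/\Omega^2$ and $\hat\nu=\nu/\Omega^4$. Then $\lambda'=(1+O(\Omega))/\Omega$, and

$$\frac{d\xi}{d\lambda}=P_+(\xi)-\lambda+O(\Omega),\qquad\frac{d\hat\nu}{d\lambda}=-\frac{P_+(\xi)}{25}+O(\Omega),\qquad x=\xi+\frac{\lambda^2}2-\hat\nu+o(1).$$

So the passage replaces $x$ by

$$\Gamma_+(x)+\frac{\Gamma_+(x)-x}{25}+o(1)=\frac{26\Gamma_+(x)-x}{25}+o(1).$$

By symmetry, the same holds at $V=-1$ with $P_-$, for $x$ in a small neighborhood of $[1,4]$.

Between two passages $|\zeta|$ is constant. The function $V$ is strictly monotone there, because $\Omega|\operatorname{Im}\zeta|$ is at least of order $\Omega^3$ while $\nu=O(\Omega^4)$. In a quarter turn, $\nu$ becomes smaller than any power of $\Omega$.

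Define the section

$$\Sigma=\{V=0,\ \operatorname{Im}\zeta>0,\ 1\le x\le4,\ |\nu|\le\Omega^2\}.$$

By (5.8) and (5.9), every orbit from $\Sigma$ makes one negative and one positive excursion of $V$, with transversal zeros, and returns to the interior of $\Sigma$. During this lap,

$$x\ \longmapsto\ x_{\rm new}\approx\tilde F(x),\qquad\frac{-1-\min V}{\Omega^4}\approx h_ax. \tag{5.11}$$

The conclusions (5.11), and the arrival in $\Sigma$, also hold for the orbits starting at

$$\zeta=i(1+\Omega^4x),\qquad\nu=4,\qquad1\le x\le4. \tag{5.12}$$

Indeed, these orbits first descend through the support of $\psi$ near $V=1$ at a speed of order one. This changes $\zeta$ by only $O(\Omega^6)$. They then reach $V=-1$ with negligible $\nu$. We now fix $\Omega$.

**Reaching the oscillator from the initial condition –** The initial condition of (3.1) forces $y(0)=0$, and we must connect it to (5.12).

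Take a smooth nonincreasing function $B\ge0$ on $\mathbb R$, vanishing for $\sigma\ge\frac1{10}$, with $\int_0^\infty(e^{2\sigma}+e^{3\sigma})B\,d\sigma=\frac56$. Then $B(0)>3$. Define

$$b_0=\frac14-\frac12\int_0^\infty e^{2\sigma}B\,d\sigma>0,\qquad\vartheta_0(\sigma)=1+b_0e^{-5\sigma/2}+B(\sigma).$$

Solve the last two equations of (5.6) with $\vartheta=\vartheta_0$ and $y(0)=0$. Our choice of $B$ and $b_0$ gives, for $\sigma\ge\frac1{10}$,

$$y_1=\tfrac12-2(\vartheta_0-1),\qquad y_2=\tfrac13+2(\vartheta_0-1).$$

Since $\vartheta_0'<0$, we can define $\Phi_0$ by $\Phi_0(\vartheta_0)=\alpha\cdot y+\vartheta_0'/\vartheta_0^2$. For $\vartheta$ slightly above $1$ this reads

$$\Phi_0(\vartheta)=\frac{\alpha_1}2+\frac{\alpha_2}3+5(\vartheta-1)-\frac{5(\vartheta-1)}{2\vartheta^2},$$

and we use the same formula for $\vartheta\le1$.

With $\Phi=\Phi_0$, the system (5.6) has an equilibrium at $(1,\frac12,\frac13)$, whose linearization is (5.10) with $\psi=0$. The orbit just constructed starts at $y=0$ and converges to this equilibrium along the $\nu$ axis.

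The variational equation along that orbit is an integrable perturbation of the linearization. Its forward propagator is thus bounded, and each solution satisfies $\nu\to0$ and $e^{-i\Omega\sigma}\zeta\to\zeta_\infty$ for some $\zeta_\infty$. The linear map from solutions to $\zeta_\infty\in\mathbb C$ is onto, as one sees by prescribing data at a late time. Its kernel is therefore spanned by the velocity of the orbit. At $\sigma=0$ this velocity has nonzero $y$ components. Hence a variation of $\vartheta(0)$ alone has $\zeta_\infty\ne0$. Let $e_0$ be such a variation with $|\zeta_\infty|=1$.

Now set

$$\Phi(\vartheta)=\Phi_0(\vartheta)+\eta\,\psi\Big(\frac{\vartheta-1}\eta\Big),\qquad\vartheta(0)=\vartheta_0(0)+\eta e_0(1+\Omega^4x),\qquad1\le x\le4.$$

In the variables $(\vartheta,y)=(1,\frac12,\frac13)+\eta(V,\tilde y)$, the system (5.6) is (5.10) up to $O(\eta)$ on bounded sets.

Define $\sigma_\eta$ by $b_0e^{-5\sigma_\eta/2}=4\eta$. Let $\eta\to0$ along a sequence on which $\zeta_\infty e^{i\Omega\sigma_\eta}=i$. Up to time $\sigma_\eta$, the variational approximation has error $O(\eta^2\sigma_\eta)=o(\eta)$, and $V>2$, so $\psi$ does not act. At time $\sigma_\eta$ the rescaled state therefore converges to (5.12), uniformly in $x$.

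Fix a small $\eta$ in this sequence. Cut off $\Phi$ outside a neighborhood of the range visited, so that $\phi\in C_c^\infty(0,\infty)$.

**Back to the DMFT equations –** Let $\mathcal I$ be the set of variances with $\mathtt C^{(p-1)/2}=4/\vartheta(0)$, for the values $\vartheta(0)$ above. Since $\vartheta(0)>4$, we have $\mathcal I\subset(0,1)$, and $C(t,t)<1$ during the initial layer.

By Proposition 5, the DMFT trajectory leaves the layer within $o(1)$ of $(\vartheta(0),0,0)$. It then solves (5.6) with a uniform error $o(1)$ as $p\to\infty$, as long as it stays in a fixed compact set. The entry and each lap have bounded duration, and each ends in a fixed compact subset of the interior of $\Sigma$. Gronwall's lemma, applied one lap at a time, shows that the trajectory returns to $\Sigma$ forever and obeys (5.11) on every lap. It also shows that all zeros of $V$ remain transversal.

Finally,

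$$C(t,t)=\vartheta^{-2/(p-1)}=1-\frac{2\eta}{p-1}\big(V+O(\eta)\big).$$

The excursions of $C(t,t)$ above $1$ are exactly those of $V$ below $0$. By transversality, their heights depend continuously on $\mathtt C$. Take

$$\Delta=\frac{2\eta\,\Omega^4h_a}{p-1},\qquad M_*=1+\frac{2\eta}{p-1}+2\Delta.$$

Then $x_j+2\approx x$ on the $j$-th lap. The theorem follows from (5.11) and the uniform continuity of $F$ on bounded sets. ∎

## 6 Dynamics of the simplest model

Here $p=2$ and $\gamma=2\sqrt{1-\delta^2}$. Parametrize the past by

$$w=n(t)(u-v)\in[0,W],\qquad W=un,\qquad q=\frac2{2+w}.$$

Extend $G,Q,S$ by zero for $w>W$. A prime now means the derivative along the curves $w'=1+\ell w$, which for $w\le W$ are the curves of fixed $s$. We have $X=\frac32\int_w^\infty G^2dw$.

The profile $G=q^2$, with $\ell=1$ and $S=0$, is stationary. It corresponds to the hyperbolic tangent solution of [1]. We measure the distance from it by

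$$e=G-q^2,\qquad D=\sup_w\frac{|e|}q,\qquad E^2=\int_0^1e^2\,dq.$$

### 6.1 The transient at the degenerate point

**Lemma 6.** *Let $\delta=0$. Then $D\to0$ as $\sigma\to\infty$. There is $\mathtt C_1>1$ such that, for $\mathtt C>\mathtt C_1$, $\rho(t)$ decreases to $1$ and $\log(\rho(t)-1)=o(t)$.*

*Proof.* Now $S=0$ and $A=1+\frac32\int_0^u\!\int_0^vA^2$. The solution is $A=a(uv)$, where $a$ is the power series solving $(za_z)_z=\frac32a^2$ with $a(0)=1$. (Up to scaling, this series is studied in [18].) Regarding $n$ as a function of $u$, we have $A(u,v)=n(\sqrt{uv})^2$. The equation for $a$ becomes

$$\ell'=3(1-\ell^2)-\ell/W,\qquad W'=1+\ell W,$$

with $\ell\sim\frac32\sigma$ and $W\sim\sigma$ at zero. In particular $\ell<1$.

The quantity $\Xi=\frac52(1-\ell^2)W-\ell$ is positive for small $\sigma>0$. Wherever it vanishes, $\Xi'=2(1-\ell^2)>0$. So it stays positive, which means that

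$$\ell'>\tfrac12(1-\ell^2). \tag{6.1}$$

Thus $\ell$ increases to $1$. Since $d(1/n)/du=-\ell$, the function $1/n$ is concave and vanishes at a finite $u_*$ with slope $-1$. It follows that $G=n(\sqrt{uv})^2/n(u)^2\to q^2$ locally uniformly in $w$. Concavity also gives

$$\frac1{n(\sqrt{uv})}\ge\frac{u_*-\sqrt{uv}}{u_*}\ge\frac{u-v}{2u_*},$$

and so $G\le4u_*^2/w^2$. Hence $D\to0$.

By (3.3), $\rho'=\ell\rho-\frac12(1+\rho^2)<-\frac12(\rho-1)^2$. Equivalently,

$$(1/\rho)'=\tfrac12(1+\rho^{-2})-\ell/\rho.$$

By (6.1), $\ell$ is a strict supersolution of this equation. The solution with $1/\rho(0)=0$ is therefore below $\ell$ at $\sigma=1$. By continuity, so is the solution $1/\rho_1$ for some large variance $\mathtt C_1$. It stays below $\ell$ afterwards, and so $\rho_1>1$ forever.

For $\mathtt C>\mathtt C_1$ we have $\rho>\rho_1$, and both decrease to $1$. Then $(\log(\rho-\rho_1))'=\ell-\frac12(\rho+\rho_1)\to0$, which proves the last claim. ∎

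### 6.2 Stability of the correlation profile

**Lemma 7.** *Fix $M>1$, and suppose that $1/M\le\rho\le M$ and $m\le M\delta$ on $[0,t_1]$. For small $\delta$, on this interval,*

$$D+|\ell-1|\le K(e^{-c_0t}+\delta^2),$$

*with $K,c_0>0$ independent of $\delta$ and $t_1$.*

*Proof.* Choose $\sigma_0$ so that $D(\sigma_0)$ is small at $\delta=0$. Up to that time, (3.2) gives $A=1+\frac32\iint A^2+O(\delta^2)$. By Gronwall's lemma, $D(\sigma_0)$ is also small for small $\delta$.

While $\ell\ge\frac12$ we have $(Q/q)'=q(\frac12-\ell)\,Q/q\le0$, and so $Q\le Kq$. Since $|d\sigma(s)|=Q\,|dw|$, Eq. (3.2) then gives

$$S=\frac{J_0m(t)+h}{\gamma\rho(t)^2}\,\frac{m(s)}{\rho(s)}\,Q+O(\delta^3q)=O(\delta^2q). \tag{6.2}$$

Put $\mathcal R=S+\frac32\int_w^\infty e^2dw$, so that $|\mathcal R|\le(3D^2+K\delta^2)q$. With $\bar e=\int_0^1e\,dq$, Eq. (3.3) becomes

$$e'=-2\ell e-2(\ell-1)q^3+6\int_0^qe\,dq+\mathcal R,\qquad\ell-1=6\bar e+\mathcal R|_{w=0}. \tag{6.3}$$

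Moreover $e=0$ at $w=0$, and $q'=-\frac12q^2-\ell q(1-q)$. The transport in $q$ has divergence $-(1-q)+O(|\ell-1|)$. Therefore

$$EE'\le\big(-2+O(|\ell-1|)\big)E^2+\bar e\int_0^1(3-12q^3)e\,dq+3E\sup|\mathcal R|.$$

In $L^2(0,1)$, the function $3-12q^3$ is orthogonal to the constants and has norm $9/\sqrt7$. The middle term is thus at most $\frac9{2\sqrt7}E^2\le1.71E^2$. While $D$ is small,

$$E'\le-\tfrac14E+K_0D^2+K\delta^2,$$

where $K_0$ denotes an absolute constant.

For the supremum norm we use

$$\frac6q\int_0^q|e|\,dq\le\min\big(3qD,\,6E/\sqrt q\big)\le\tfrac14D+K_0E.$$

In (6.3), $e/q$ is damped at the rate $\ell+q(\ell-\frac12)\ge\frac34$. The upper derivative of $D$ therefore satisfies

$$D'\le-\tfrac12D+K_0E+K_0D^2+K\delta^2.$$

So $\mathcal E=D+8K_0E$ obeys $\mathcal E'\le-\mathcal E/16+K\delta^2$ as long as it is below an absolute threshold. We can choose $\sigma_0$ so that it starts below this threshold. It then stays there, and $\ell$ stays near $1$. The claim follows because $\sigma$ and $t$ are comparable. ∎

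### 6.3 Closed equations for the norm and the magnetization

**Lemma 8.** *Fix $T_0>0$. In addition to the hypotheses of Lemma 7, suppose that $|Z|\le M$ for $T\in[T_0/2,\delta t_1]$. Then $(Z,Y)$ satisfies the integral form of (4.1) with error $O(\delta)$ on every subinterval of $[T_0,\delta t_1]$ of length at most one.*

*Proof.* For $T\ge T_0/2$, Lemma 7 gives $D+|\ell-1|=O(\delta^2)$. We test (6.3) against

$$k(w)=\frac{(1+w)(2+4w)}{(2+w)^4}=\frac d{dw}\,\frac{w(1+w)^2}{(2+w)^3}.$$

Direct computation gives

$$(1+w)\partial_wk-k+3q^2\!\int_0^wk=0,\qquad\int_0^\infty kq^3dw=\frac18,\qquad\int_0^\infty\frac{k\,dw}{1+w}=\frac14.$$

Let $I=\int_0^\infty ke\,dw$, so that $I=O(\delta^2)$. Using $6\int_0^qe\,dq=3\int_w^\infty q^2e\,dw$, we obtain

$$I'=\int_0^\infty\Big[(1+\ell w)\partial_wk-\ell k+3q^2\!\int_0^wk\Big]e\,dw-\frac{\ell-1}4+\int_0^\infty k\mathcal R\,dw.$$

The bracket equals $(\ell-1)(w\partial_wk-k)$. Hence

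$$\ell-1=-4I'+4\int_0^\infty kS\,dw+O(\delta^4). \tag{6.4}$$

To evaluate the integral, note that $((1+w)Q)'=(1-\ell)Q$. For $s\ge T_0/(2\delta)$ this gives $(1+w)Q=1+O(\delta^2)$, and so $t-s\le K\log(2+w)$. At such times $\dot m=O(\delta^2)$ as well. Eq. (6.2) becomes

$$S=\frac{m(t)^2}{1+w}+O(\delta^3).$$

Earlier values of $s$ have $Q$ exponentially small in $1/\delta$, and $w$ exponentially large, so they contribute negligibly. Thus $4\int kS\,dw=m^2+O(\delta^3)$.

Inserting (6.4) into (3.3), with $\dot\sigma=\gamma\rho$, gives

$$\begin{aligned}\frac d{dt}(\log\rho+4I)&=-(\rho-1)^2+(\gamma-2)\rho+\gamma\rho m^2+O(\delta^3)\\&=\delta^2(-1-Z^2+Y^2)+O(\delta^3).\end{aligned}$$

Since $\log\rho+4I=\delta Z+O(\delta^2)$, this is the first equation of (4.1). The second follows directly from the equation for $m$. ∎

### 6.4 Proof of Theorem 4

**The planar flow –** An equilibrium of (4.1) with $Y>0$ satisfies $Y=\sqrt{1+Z^2}$ and $2(Z+\beta)\sqrt{1+Z^2}=\chi$. Because $\beta^2<8$, we have $1+\beta Z+2Z^2>0$, and the solution is unique. The bound on $\chi$ says that it has $Z<-\beta/2$. Its Jacobian has determinant $4(1+\beta Z+2Z^2)>0$ and trace $-4Z-2\beta>0$. So there is a small open ellipse $U\subset\{Y>\frac12\}$ around it, on whose boundary the flow points strictly outward.

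In the variable $\mathsf z=Z+iY$, Eq. (4.1) reads

$$d\mathsf z/dT=-1-\mathsf z^2+i(\chi-2\beta Y).$$

In the chart $-1/\mathsf z$, this vector field is Lipschitz and nonzero at the origin. It thus defines a flow on the Riemann sphere, in which infinity is a regular point.

The function $H=(1+|\mathsf z|^2)/Y$ satisfies $dH/dT\le2\chi+2\beta H$, so the open upper half-plane is forward invariant. On the real axis $dY/dT=\chi>0$. Hence the time-one map sends the closed upper hemisphere into a compact subset of the open half-plane.

Consequently there is a compact set $\mathcal A\subset\{Y>0\}\setminus U$ whose interior contains the time-one image of the closed upper hemisphere minus $U$. That image is compact.

**Entry into the planar regime –** Apply Lemma 7 with $M=10\sqrt{\mathtt C}$. While its hypotheses hold, $L=\log\rho$ satisfies

$$|\dot L+(\rho-1)^2|\le K(e^{-c_0t}+\delta^2),\qquad K\ge1.$$

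By Lemma 6 we can fix a large $t_2$ with $e^{-c_0t_2/2}<L(t_2)<1$ at $\delta=0$. This persists for small $\delta$, and so does $\rho>1$ on $[0,t_2]$. If $t_2$ is large and $T_0<1$ is small, comparison gives

$$e^{-c_0t/2}-2K\delta^2t\ \le\ L(t)\ \le\ \frac2{t-t_2+1}+K\delta\qquad(t_2\le t\le T_0/\delta),$$

because the two bounds are a subsolution and a supersolution.

For small $T_0$ the lower bound implies $J_0-\mu\le0$. Hence $m\le ht$, and $0\le Y\le\chi T_0\le\frac12$. The hypotheses of Lemma 7 therefore persist up to $T=T_0$. Moreover $Z$ is bounded on $[T_0/2,T_0]$, uniformly in $\delta$. At $T=T_0$, the point $(Z,Y)$ lies in a fixed compact subset of $\{Y\ge0\}\setminus U$.

**Long times –** Enlarge $M$ so that it bounds, with a margin, all unit orbit segments of (4.1) that start in this compact set or in $\mathcal A$. By Lemma 8, Gronwall's lemma and induction, the solution is global and $(Z,Y)\in\mathcal A$ at every time $T_0+j$, $j\ge1$. This proves (i).

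For $T\ge2$ the trajectory stays in a fixed compact subset of $\{Y>0\}$ that contains no equilibrium. On an orbit segment of (4.1) in $\{Y>0\}$, if one coordinate is constant then so is the other. By compactness, both coordinates have oscillation bounded below on all unit segments starting in our set. Together with (i), this proves (ii). All the choices remain valid for nearby $(\beta,\chi)$. ∎

## 7 Maximum Lyapunov exponent

As in [1], the separation of two infinitesimally close replicas is described by the linearized equation

$$\tilde D(t,s)=R(t,0)R(s,0)+\int_0^t\!\!\int_0^sR(t,t')R(s,s')\,\frac{df}{dz}(C(t',s'))\,\tilde D(t',s')\,ds'dt'.$$

Without a stationary state there is no Schrödinger problem to solve, so we argue by comparison.

**Proposition 9.** *For the solutions of Theorems 1, 3 and 4,*

$$\liminf_{t\to\infty}\frac1{2t}\log\tilde D(t,t)>0.$$

*Proof.* Put $\Psi=\tilde D/(R(t,0)R(s,0))\ge1$. Dropping the nonnegative contribution of $f_0$ gives

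$$\Psi'\ge p\int_0^s\frac\Psi G\,dX,\qquad\Psi(t,t)'\ge2p\int_0^t\frac\Psi G\,dX.$$

The kernel is nonnegative. So if a trial function satisfies the reverse inequalities from some time on, $\Psi$ dominates a positive multiple of it. Also, $\tilde D(t,t)$ is comparable to $\Psi(t,t)/n(t)^2$, and $\log n=\int\ell\,d\sigma$.

For large $p$, try $e^{p\sigma/4}(X-\frac12)_+$. Where $X>\frac12$, Eq. (5.3) gives $X'\le-p/6$, so the trial function is nonincreasing at fixed $s$. On the diagonal, after dividing by $e^{p\sigma/4}$, the left side is $p/8+o(p)$ and the right side is at least $p/4+o(p)$. Since $\log n\le2\sigma$, the claim follows.

For $p=2$, try $e^{5\sigma/2}q^3$. Here $p\,dX/G=3G\,|dw|$. Divide both sides by the trial function. At late times, up to errors that vanish with $\delta$, they become $\frac32q-\frac12$ and $\frac32q$ at fixed $s$, and $\frac52$ and $3$ on the diagonal. Since $\ell=1+O(\delta^2)$ at late times, the claim follows again. ∎

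## 8 Conclusions

In the class (2.1), the stationary DMFT equations do not determine the long time behavior. The simplest model has an oscillating phase that they miss. At large degree, a rotation invariant system can make its own norm follow any prescribed interval map to any accuracy. The parameter values plotted in [1] lie outside the regions constructed here, so there is no conflict with the numerical results of that work.

The results have several limitations. We take $N\to\infty$ before $t\to\infty$. The degree in Theorem 1 depends on the map and on the accuracy, and we have not tried to make it small. The chaos of Corollary 2 is topological: we do not show that a positive measure of initial variances gives aperiodic maxima. In Theorems 3 and 4 we prove that the oscillations persist, but not that they become exactly periodic.

It remains open whether collective chaos occurs at low degree, and whether the network of [2] can lose its steady state for some activation function.
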